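\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypothesis}[thm]{Hypothesis}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hess}{\operatorname{Hess}}

\title{Sharp curvature thresholds for the spectrum of Wishart matrices with correlated entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Let $X$ be a centered vector of $\R^n$ with identity covariance and density $e^{-V}$. From $m$ independent copies of $X$ we form the Wishart matrix
\[
Z=\frac1n\sum_{k=1}^m X^{(k)}X^{(k)*}.
\]
Suppose that $m/n\to c\ge1$. If the entries of $X$ are i.i.d.\ with a finite fourth moment, the spectral measure of $Z$ tends to the Marchenko--Pastur law \cite{MP}, and the extreme eigenvalues tend to the ends of its support \cite{BY}. Pajor and Pastur \cite{PP} extended the first statement to all convex potentials $V$. Guionnet and Richard \cite{GR} obtained the convergence of the support for exchangeable vectors with $\Hess V\ge C^{-1}I$, under assumptions on the fourth moments of the entries and on $\Var|X|^2$. They suggested that symmetry and strict log-concavity might be dispensable.

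Chafa\"i and Tikhomirov \cite{CT} then proved the convergence of the support whenever $\Hess V\ge0$. Rigidity \cite{BX}, anisotropic local laws \cite{MM} and Tracy--Widom fluctuations \cite{CL} are now known in that case as well. Some of these works also cover non-convex potentials, by assuming concentration of quadratic forms or of norms of projections. As far as we know, the weakest condition on the Hessian known to produce this concentration is still $\Hess V\ge0$.

In this article we find how far below zero the Hessian may go. The critical scale is $\Hess V\ge -Ln^{-1/2}I$, and there are two thresholds.
\begin{itemize}
\item For vectors with $|X|^2/n\to1$ in probability, the Marchenko--Pastur law holds if $L<4$ and can fail if $L>4$. The convergence of the support has the same threshold, provided $(|X|^2-n)/\sqrt n$ is bounded in $\mathrm L^p$ for some $p>2$.
\item If we only know that $\Var|X|^2=O(n)$, as in \cite{GR}, the support converges when $L\to0$. For every fixed $L>0$ there can be outliers, even under the other assumptions of \cite{GR}.
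\end{itemize}
The concave part of $V$ is of order $\sqrt n$ at a typical point, so these laws are not bounded perturbations of log-concave ones.

\subsection{Statement of the results}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. The law of $X$ depends on $n$. It is called isotropic if it is centered with identity covariance.

\begin{hypothesis}\label{H1}
$X$ is isotropic with density $e^{-V}$, and $V(x)+\frac{L}{2\sqrt n}|x|^2$ is convex, where $L\ge0$. The value $+\infty$ is allowed. For smooth $V$ this means $\Hess V\ge-Ln^{-1/2}I$.
\end{hypothesis}

The next hypothesis depends on an exponent $p\ge2$. For $p=2$ it follows from the assumption $n^{-1}\Var|X|^2\to\kappa$ of \cite{GR}.

\begin{hypothesis}\label{H2}
$\E\big||X|^2-n\big|^p=O(n^{p/2})$.
\end{hypothesis}

When $L=0$ this holds for all $p$, by the thin-shell theorem \cite{KL2} and the equivalence of moments of polynomials under log-concave laws.

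\begin{hypothesis}\label{H3}
$m/n\to c\in[1,\infty)$.
\end{hypothesis}

Hypothesis \ref{H3} is in force throughout. Let $F_n$ be the empirical measure of the eigenvalues of $Z$. Set $\lambda_\pm=(1\pm\sqrt c)^2$, and let $\pi_c$ be the law with density $\sqrt{(\lambda_+-t)(t-\lambda_-)}/(2\pi t)$ on $[\lambda_-,\lambda_+]$. We say that \emph{the support converges} if $F_n\to\pi_c$ weakly, $\lambda_{\min}(Z)\to\lambda_-$ and $\lambda_{\max}(Z)\to\lambda_+$.

\begin{thm}\label{examples}
There are exchangeable vectors with smooth potentials which have the following properties for all large $n$.
\begin{enumerate}
\item[(i)] Given $L>4$: Hypothesis \ref{H1} holds, and Hypothesis \ref{H2} holds for every $p$. Yet no subsequence of $F_n$ tends to $\pi_c$ in probability, and $\lambda_{\max}(Z)\to\infty$ in probability.
\item[(ii)] Given $L>0$: Hypothesis \ref{H1} holds, $\E X_i^4\to3$ and $n^{-1}\Var|X|^2\to\kappa\in(0,\infty)$. Yet $\liminf\PP(\lambda_{\max}(Z)>\lambda_++1)>0$.
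\end{enumerate}
\end{thm}

Both examples are optimal, even among vectors with no symmetry.

\begin{thm}\label{positive}
Assume Hypothesis \ref{H1}.
\begin{enumerate}
\item[(i)] Let $L<4$ be fixed. If $|X|^2/n\to1$ in probability, then $F_n\to\pi_c$ almost surely. If Hypothesis \ref{H2} holds for some $p>2$, the support converges in probability, and almost surely if $p>4$.
\item[(ii)] If $L=L_n\to0$ and Hypothesis \ref{H2} holds for $p=2$, the support converges in probability.
\end{enumerate}
\end{thm}

We do not treat the case $L=4$. In Theorem \ref{examples}(i) the moments $\E X_i^4$ are unbounded. It is example (ii) that keeps the moment assumptions of \cite{GR}.

\subsection{Strategy of the proof}

The following heuristic explains the number $4$. Multiplying the law of $X$ by $\exp(-L|x|^2/(2\sqrt n))$ gives a log-concave law $\mu$. Suppose that $\mu$ has covariance $wI$ with $w<1$, and that $X$ is a sample of $\mu$ plus a single spike of squared length $(1-w)n$. The spike measures $\sqrt{n(1-w)/w}$ standard deviations. Since the exponential law has the heaviest log-concave tail, it costs at least this much in log-probability. The concave part of $V$ pays back $L\sqrt n(1-w)/2$. So spikes can win only if $L\ge2/\sqrt{w(1-w)}$, and the minimum of the right side is $4$.

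The examples in Section \ref{sec:ex} realize this mechanism. It is the condensation of sums of squared exponentials, which goes back to Nagaev \cite{N} and was studied by Chatterjee \cite{Ch} on the intersection of a simplex and a sphere. Spikes of different columns then collide and create large eigenvalues, as they do in heavy-tailed correlation matrices \cite{Li}.

The main work is to show that nothing cheaper than a spike exists. This gives the next theorem, in which
\[
e_n=n^{-0.04}+\E\big||X|^2/n-1\big|,\qquad S_t=\{x:\ ||x|^2-n|\le tn\}.
\]

\begin{thm}\label{quad}
Assume Hypothesis \ref{H1} with $L\le L_0<4$. Let $t=t_n\to0$ satisfy $t^2\ge e_n$. There is $C=C(L_0)$ such that, for $n$ large and every symmetric $M$ with $\|M\|\le1$,
\[
\PP\big(X\in S_t,\ |X^*MX-\Tr M|>C\sqrt t\,n\big)\le\exp(-n^{0.47}).
\]
\end{thm}

Let us deduce Theorem \ref{positive}(i). We use the following result \cite[Theorem 2.1]{Y}: if $(X^*M_nX-\Tr M_n)/n\to0$ in probability for every sequence $M_n$ bounded in operator norm, then $F_n\to\pi_c$ almost surely. Suppose that $|X|^2/n\to1$ in probability. As $\E|X|^2=n$, we have $e_n\to0$. With $t=\sqrt{e_n}$, Markov's inequality gives $\PP(X\notin S_t)\le t$, so the first assertion follows.

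Under Hypothesis \ref{H2} we may take $t=n^{-\beta}$ for any $0<\beta\le0.01$, and then $\PP(X\notin S_t)=O(n^{-p(1/2-\beta)})$. For small $\beta$ this is $o(1/n)$ if $p>2$, and $n\PP(X\notin S_t)$ is summable if $p>4$. Lemma \ref{nooutlier} in the appendix, with $\alpha=\beta/3$, turns these bounds into the convergence of the support.

Theorem \ref{quad} and Theorem \ref{positive}(ii) are proved in Section \ref{sec:conc}.

\section{Some estimates for log-concave vectors}

Paouris \cite{P} and Gu\'edon and Milman \cite{GM} bound the large deviations of the norm of a log-concave vector at speed $\sqrt n$, with unspecified constants. To reach the threshold $4$ we need the exact constant, so we prove the following form of the estimate.

\begin{prop}\label{tail}
Let $\theta<1$ and $n\ge n_0(\theta)$. For every isotropic log-concave vector $Y$ of $\R^n$, every symmetric $M$ with $\|M\|\le1$ and every $R\ge n^{0.48}$,
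\[
\PP\big(|Y^*MY-\Tr M|\ge R^2\big)\le e^{-\theta R}.
\]
\end{prop}

We rely on three known facts.
\begin{itemize}
\item A centered log-concave real variable satisfies $|\E\xi^3|\le2(\E\xi^2)^{3/2}$ \cite[Lemma 2]{BE}.
\item An isotropic log-concave vector $\zeta$ of $\R^n$ satisfies $\Var f(\zeta)\le C\log n\,\E|\nabla f(\zeta)|^2$ \cite{K}.
\item If a potential minus $s|x|^2/2$ is convex, then under the corresponding law every $1$-Lipschitz $f$ satisfies $\Var f\le1/s$ and $\PP(|f-\E f|\ge r)\le2e^{-sr^2/2}$; see \cite{KL}.
\end{itemize}
For $\zeta$ as above, let $T_v=\E[\langle\zeta,v\rangle\zeta\zeta^*]$. Then
\begin{equation}\label{third}
\|T_v\|\le2|v|,\qquad \|T_v\|_2\le\psi|v|,\qquad\text{where }\psi=C\sqrt{\log n}.
\end{equation}
The first bound holds because a symmetric trilinear form attains its norm on the diagonal. The second follows from $\|T_v\|_2^2=\E[\langle\zeta,v\rangle\zeta^*T_v\zeta]\le|v|\Var(\zeta^*T_v\zeta)^{1/2}$.

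Let $\mu_{t,h}$ be the law of $Y$ reweighted by $\exp(\langle h,x\rangle-t|x|^2/2)$ and normalized. Write $e^{\Lambda_t(h)}$ for the normalizing constant, $a_t(h)=\nabla\Lambda_t(h)$ for the mean and $A_t(h)=\Hess\Lambda_t(h)\le I/t$ for the covariance. We fix $s=n^{-2/5}$ and omit the index when $t=s$. Let $\gamma=\mathcal N(0,sI)$, and let $d(h)$ be the distance from $h$ to
\[
\mathcal T=\big\{h:\ \|A(h)-I\|\le n^{-1/6},\ \ |a(h)|\le n^{1/3},\ \ \Lambda(h)\le n^{1/3}\big\}.
\]

\begin{lemma}\label{typical}
For $n$ larger than a universal constant, $\gamma(d\le n^{-1/15})\ge1/2$.
\end{lemma}

\begin{proof}
We use Eldan's stochastic localization \cite{E}, in the form presented in \cite{KL}. Let $h_t=tY+B_t$, where $B$ is an independent Brownian motion, and evaluate $\Lambda_t,a_t,A_t$ at $h_t$. Then $W_t=h_t-\int_0^ta_r\,dr$ is a Brownian motion, and
\[
da_t=A_t\,dW_t,\qquad dA_t=\sum_iS_i\,dW^i_t-A_t^2\,dt,\qquad d\Lambda_t=\langle a_t,dW_t\rangle+\tfrac12|a_t|^2dt,
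\]
with $S_i=\int(x-a_t)_i(x-a_t)(x-a_t)^*d\mu_{t,h_t}$. Applying \eqref{third} to the isotropic image of $\mu_{t,h_t}$ gives $\sum_iS_i^2\le\psi^2\|A_t\|^3I$.

Stop the process at the first time $\tau$ when $\|A_t\|=2$, and let $N_t$ be the martingale part of the stopped $A_t$. The second derivative of $\Tr e^N$ in a direction $S$ is at most $\Tr(e^NS^2)$. By It\^o's formula, $\E\Tr e^{\pm qN_s}\le n\exp(4q^2\psi^2s)$. We take $q=1/(\psi\sqrt s)$ and use Doob's inequality:
\[
\PP\Big(\sup_{t\le s}\|N_t\|\ge\tfrac12n^{-1/6}\Big)\le2e^4n\exp\big(-n^{1/30}/(2\psi)\big)\to0.
\]
The drift of $A_t$ contributes at most $4s$ in norm. Hence, with probability tending to one, $\tau>s$ and $\|A_s-I\|\le n^{-1/6}$.

Moreover $\E\sup_{t\le s\wedge\tau}|a_t|^2\le16ns=16n^{3/5}$, and so $\E|\Lambda_{s\wedge\tau}|=O(n^{1/5})$. With probability tending to one we therefore have $h_s\in\mathcal T$ and $|h_s-W_s|\le sn^{1/3}=n^{-1/15}$. Since $W_s$ has law $\gamma$, the lemma follows.
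\end{proof}

\begin{proof}[Proof of Proposition \ref{tail}]
Fix a small $\eta>0$, take $n$ large, and set $D(h)=(d(h)-1+\eta)_+/s$. Constants may depend on $\eta$. In this proof we take $R\ge n^{0.47}$, and all $o(\cdot)$ terms are uniform in $R$, $M$ and $Y$.

\emph{Step 1: moving away from $\mathcal T$.} Go from a nearest point of $\mathcal T$ to $h$ along a segment, with unit velocity $u$. Along it, $A'=A^{1/2}T_{A^{1/2}u}A^{1/2}$, where $T$ refers to the isotropic image of the current measure. Label the eigenvalues $\lambda_i$ of $A$ analytically. Then $(\log\lambda_i)'$ are the diagonal entries of $T_{A^{1/2}u}$ in an eigenbasis of $A$, and \eqref{third} gives
\begin{equation}\label{logder}
|(\log\lambda_i)'|\le2\|A\|^{1/2},\qquad\sum_i\big((\log\lambda_i)'\big)^2\le\psi^2\|A\|.
\end{equation}
By the first inequality, $\|A\|^{-1/2}$ is $1$-Lipschitz. Thus $\|A\|\le4/\eta^2$ up to distance $1-\eta$ from the starting point. The rest of the segment has length $sD$, and there $\|A\|\le1/s$. Integrating once and then twice, we obtain
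\begin{equation}\label{aLambda}
|a(h)|\le2n^{1/3}+D,\qquad\Lambda(h)\le n^{1/3}+2n^{1/3}d+\tfrac12sD^2.
\end{equation}

Let $z_i$ be the total increment of $\log\lambda_i$. We have $e^{z_i}\le2/s$, and \eqref{logder} gives $(\sum z_i^2)^{1/2}\le\psi(2/\eta+\sqrt sD)$. Since $e^z/z^2$ increases for $z\ge2$,
\[
|e^z-1|\le e^2|z|+\frac{Cz^2}{s\log^2n}\qquad\text{for }z\le\log(2/s).
\]
The initial eigenvalues are within $n^{-1/6}$ of $1$. Summing over $i$ and using $\psi^2=O(\log n)$, we get
\begin{equation}\label{tracenorm}
\|A(h)-I\|_1\le2n^{5/6}+C\psi n^{0.3}D+CD^2/\log n.
\end{equation}

\emph{Step 2: the tail of $D$.} The vector $H=sY+B_s$ has density $e^\Lambda$ with respect to $\gamma$. Let $j\ge1$. On $\{j\le D<j+1\}$ we have $1-\eta+sj\le d\le1+s(j+1)$. By Lemma \ref{typical} and Gaussian isoperimetry,
\[
\gamma(D\ge j)\le\exp\Big(-\frac{(1-2\eta+sj)^2}{2s}\Big)\le\exp\big(-(1-2\eta)j-\tfrac12sj^2\big).
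\]
The quadratic term cancels the one in \eqref{aLambda}, which leaves
\[
\PP(j\le D(H)<j+1)\le\exp\big(3n^{1/3}+(2n^{-1/15}+s)(j+1)-(1-2\eta)j\big).
\]
Summing over $j$ gives $\PP(D(H)>R)\le e^{-(1-3\eta)R}$.

\emph{Step 3: conditioning on $H$.} Given $H=h$, the law of $Y$ is $\mu_{s,h}$. Suppose that $D(h)\le R$. By \eqref{tracenorm}, $\|A-I\|_1=o(R^2)$. So the conditional mean $a^*Ma+\Tr MA$ of $Y^*MY$ is within $(1+o(1))R^2$ of $\Tr M$.

Write $M=M_+-M_-$ with $0\le M_\pm\le I$, and let $f$ be either of the $1$-Lipschitz functions $|M_\pm^{1/2}Y|$. Under $\mu_{s,h}$ we have $(\E f^2)^{1/2}\le\sqrt n+2R$. Also $|f-(\E f^2)^{1/2}|\le2\sqrt{R/s}$ with probability at least $1-2e^{-R}$. On that event
\[
|f^2-\E f^2|\le C\sqrt{R/s}\,(\sqrt n+R)=o(R^2),
\]
because $R^{3/2}\ge n^{0.705}$ and $\sqrt{n/s}=n^{0.7}$. Altogether,
\[
\PP\big(|Y^*MY-\Tr M|\ge(1+\eta)^2R^2\big)\le e^{-(1-3\eta)R}+4e^{-R}.
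\]
Replace $R$ by $R/(1+\eta)$ and choose $\eta$ small in terms of $\theta$.
\end{proof}

\section{Concentration below the thresholds}\label{sec:conc}

Let $\nu$ be the law of $X$ and set $\varepsilon=L/\sqrt n$. The probability measure $\mu$ proportional to $e^{-\varepsilon|x|^2/2}\nu$ is log-concave. Denote its mean by $b$ and its covariance by $\Sigma$, and put
\[
y=\Sigma^{-1/2}(x-b),\qquad\Delta=n-\Tr\Sigma.
\]
Proposition \ref{tail} applies to $y$ under $\mu$. The weight decreases with $|x|$, so $\E_\mu|x|^2\le n$, that is, $|b|^2\le\Delta$. By Jensen's inequality,
\begin{equation}\label{density}
\frac{d\nu}{d\mu}=\frac{e^{\varepsilon|x|^2/2}}{\E_\mu e^{\varepsilon|x|^2/2}}\le\exp\Big(\frac\varepsilon2\big(|x|^2-n+\Delta\big)\Big).
\end{equation}
A priori $\Delta$ could be of order $n$, in which case $\mu$ and $\nu$ would live on different shells. The condition $L<4$ is used to rule this out.

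\begin{lemma}\label{deficit}
If $L\le L_0<4$, then $\Delta\le C(L_0)\,ne_n$ for $n$ large.
\end{lemma}

\begin{proof}
Define
\[
r=\frac{\langle x,x-b\rangle}n,\qquad w=\frac{x^*\Sigma x}n,\qquad\delta=\Big(\frac{|y|^2}n-1\Big)_+.
\]
Since $\nu$ is isotropic and $|b|\le\sqrt n$, we have $\E_\nu(1-w)=\Delta/n$ and $\E_\nu|r-1|\le e_n$. Now $nr=\langle\Sigma^{1/2}x,y\rangle$, so $r^2\le w(1+\delta)$. Together with $r^2\ge1-2|r-1|$, this gives
\[
1-w\le\frac\delta{1+\delta}+2|r-1|.
\]
Let $U=\sqrt{n\delta}$ if this number is at least $n^{0.48}$, and $U=0$ otherwise. Because $\delta/(1+\delta)\le\min(\delta,\sqrt\delta/2)$, we obtain
\[
\frac\Delta n\le3e_n+\frac{\E_\nu U}{2\sqrt n}.
\]
Choose $\theta\in(L_0/4,1)$. Proposition \ref{tail}, used with a slightly larger $\theta$, shows that $\E_\mu e^{\theta U}\le2$ for $n$ large. By \eqref{density}, the relative entropy of $\nu$ with respect to $\mu$ is at most $\varepsilon\Delta/2$. The entropy inequality then gives $\theta\,\E_\nu U\le\varepsilon\Delta/2+\log2$. Hence
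\[
\frac\Delta n\le3e_n+\frac{L_0}{4\theta}\cdot\frac\Delta n+\frac1{2\theta\sqrt n},
\]
and $L_0/(4\theta)<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quad}]
By Lemma \ref{deficit} and \eqref{density}, $|b|\le Ct\sqrt n$, and $d\nu/d\mu\le e^{Ct\sqrt n}$ on $S_t$. Apply Proposition \ref{tail} with $R=\sqrt{tn}\ge n^{0.49}$. For every symmetric $B$ with $\|B\|\le1$,
\begin{equation}\label{transfer}
\nu\big(S_t\cap\{|y^*By-\Tr B|\ge tn\}\big)\le\exp\big(Ct\sqrt n-\tfrac12\sqrt{tn}\big)\le\exp(-n^{0.48}).
\end{equation}
It remains to compare $x$ with $y$.

Let $P$ be the spectral projection of $\Sigma$ onto $[0,1]$. Since $|P(x-b)|^2=y^*P\Sigma y$, we have $|Px|^2\le\Tr P\Sigma+Ctn$ on $S_t$, outside an event as in \eqref{transfer}. Moreover
\[
\E_\nu[|x|^2;\,S_t^c]\le ne_n+ne_n/t\le2tn.
\]
Therefore $\Tr P=\E_\nu|Px|^2\le\Tr P\Sigma+Ctn$. The matrix $B=P\Sigma+I-P$ thus satisfies $\|B\|\le1$, $B\le\Sigma^{1/2}$ and $\Tr B\ge n-Ctn$.

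Use \eqref{transfer} for this $B$, for $I$ and for $M$. On $S_t$ and outside the three exceptional events,
\[
|x-b-y|^2=|x-b|^2+|y|^2-2y^*\Sigma^{1/2}y\le|x-b|^2+|y|^2-2y^*By\le Ctn.
\]
So $|x-y|\le C\sqrt{tn}$, and $|x^*Mx-\Tr M|\le|x-y|(|x|+|y|)+tn\le C\sqrt t\,n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{positive}(ii)]
By Theorem \ref{quad} and Lemma \ref{nooutlier}, it suffices to prove that $\nu(S_t^c)=o(1/n)$ for $t=n^{-0.01}$. Increasing $L$ if necessary, we assume $L\ge n^{-1/4}$.

We first show that $\mu$ and $\nu$ are close in total variation. Let $\rho=L^{-1/2}$. Denote by $v_0,v_1,v_2$ the $\mu$-measures of the centered balls of radii $\sqrt n-3\rho$, $\sqrt n-\rho$ and $\sqrt n+\rho$. Log-concavity gives $v_1^2\ge v_0v_2$, whence
\[
\frac{v_1}{v_2}\le\frac{v_1-v_0}{v_2-v_1}.
\]
By Chebyshev's inequality, the shell $\{||x|-\sqrt n|\le\rho\}$ has $\nu$-measure $1-O(\rho^{-2})$. Between the smallest and the largest radius, the weight $e^{-\varepsilon|x|^2/2}$ varies by a factor $e^{O(L\rho)}=1+o(1)$. So the right side above tends to $0$. The weight is smaller still beyond the shell, so $1-v_2\to0$ too. Both measures therefore concentrate on a shell where their densities are asymptotically proportional, which proves the claim.

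It follows that $\mu(|\langle x,u\rangle|\le2)\ge1/2$ for all unit vectors $u$. A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$ \cite[Lemma 5.5]{LV}. Hence $\|\Sigma\|\le64$, and then $|b|\le14$ by Chebyshev's inequality.

Let $q\ge n^{0.99}$. Recall that $|x-b|^2=y^*\Sigma y$, and that $\Delta=O(n^{0.96})$ by Lemma \ref{deficit}. So $||x|^2-n|\ge q$ implies $|y^*\Sigma y-\Tr\Sigma|\ge q/2$. By Proposition \ref{tail} with $M=\Sigma/64$, and by \eqref{density},
\[
\nu\big(q\le||x|^2-n|\le2q\big)\le\exp\big(2\varepsilon q-\sqrt q/24\big)\le\exp(-\sqrt q/48),
\]
provided that $q\le n/L$ and $n$ is large. We sum this over dyadic values of $q$. Finally, Chebyshev's inequality gives $\nu(||x|^2-n|\ge n/L)=O(L^2/n)=o(1/n)$.
\end{proof}

\section{Two examples for the potential $V$}\label{sec:ex}

We now prove Theorem \ref{examples}. Let $\mathbf e=n^{-1/2}(1,\dots,1)$ and $\mathcal H=\mathbf e^\perp$.

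Each example is built from a compactly supported log-concave function multiplied by the exponential of a quadratic form. To make $V$ smooth and finite, convolve the log-concave factor with a narrow Gaussian before multiplying and normalizing. This preserves log-concavity and symmetry. For fixed $n$, as the width tends to $0$, the law converges in total variation and all its moments converge. A width decreasing fast enough with $n$ therefore preserves the estimates below, and we work with the unsmoothed laws.

\subsection{Condensation for $L>4$}

Fix $\beta\in(2,3)$ with $2\beta<L$. Let $u_1,\dots,u_n$ be independent standard exponential variables with average $\bar u$. Set
\[
v=(u_i-\bar u)_{i\le n}\in\mathcal H,\qquad Q=|v|^2,\qquad v_*=\max_iv_i.
\]
Define a new law for $u$ by
\[
d\widetilde\PP=\Xi^{-1}\exp\Big(\frac{\beta Q}{2\sqrt n}\Big)1_{Q\le2n}\,d\PP,
\]
where $\Xi$ is the normalizing constant.

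\begin{lemma}\label{condense}
There is $c_0>0$ such that $\widetilde\PP(v_*<\sqrt n/2)\le e^{-c_0\sqrt n}$ for $n$ large. Moreover, $\widetilde\E|Q-2n|^p=O(n^{p/2})$ for every $p$.
\end{lemma}

\begin{proof}
We first bound $\Xi$ from below. Let $\bar u'$ and $Q'$ be defined like $\bar u$ and $Q$, from $u_2,\dots,u_n$. Then
\[
Q=Q'+(1-1/n)(u_1-\bar u')^2,
\]
and $Q'/n\to1$, $\bar u'\to1$ in $\PP$-probability. Fix $\eta\in(0,1)$. Independently of $Q'$ and $\bar u'$, the variable $u_1$ lies in $(1-\eta)\sqrt n+[0,1]$ with probability at least $e^{-\sqrt n}/2$. Given this event, $Q/n$ tends in probability to $1+(1-\eta)^2\in(2-2\eta,2)$. Hence
\[
\Xi\ge\tfrac14\exp\big((\beta(1-\eta)-1)\sqrt n\big).
\]

Next we bound the contribution of $\{v_*<\sqrt n/2\}$ to $\Xi$. The event $\{\bar u>2\}$ has probability exponentially small in $n$ and the weight is at most $e^{\beta\sqrt n}$, so its contribution is $o(1)$. Otherwise $u_i\le\sqrt n/2+2$ for all $i$. In this range, $z_i=\beta(u_i-1)^2/(2\sqrt n)$ is at most $\frac45|u_i-1|$. Using $e^z\le1+z+z^2e^z$, we find
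\[
\E\big[e^{z_i};\,u_i\le\sqrt n/2+2\big]\le1+\frac\beta{2\sqrt n}+\frac Cn.
\]
Since $Q\le\sum(u_i-1)^2$, the contribution is at most $Ce^{\beta\sqrt n/2}$. As $\beta-1>\beta/2$, the first claim follows by taking $\eta$ small.

For the second, let $0\le k\le\sqrt n/2$ and consider the set
\[
\mathcal A_k=\{v_*\ge\sqrt n/2,\ \ Q\le2n-4k\sqrt n\}.
\]
Map $u\in\mathcal A_k$ to the vector obtained by adding $k$ to its largest coordinate. Outside a null set, this map is injective and preserves Lebesgue measure. It multiplies the density of $\PP$ by $e^{-k}$. Since $v_*\le\sqrt{2n}$, it increases $Q$ by
\[
2kv_*+k^2(1-1/n)\in[k\sqrt n,\,4k\sqrt n].
\]
The constraint $Q\le2n$ is thus preserved, and the density of $\widetilde\PP$ is multiplied by at least $e^{(\beta/2-1)k}$. Therefore $\widetilde\PP(\mathcal A_k)\le e^{-(\beta/2-1)k}$. Together with the first claim, this gives the moment bounds.
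\end{proof}

By symmetry, under $\widetilde\PP$ the vector $v$ is centered with covariance $\sigma^2I_{\mathcal H}$, where $\sigma^2=\widetilde\E Q/(n-1)\to2$. Take $v$ under this law and an independent standard Gaussian $\xi$, and set
\[
X=v/\sigma+\xi\mathbf e.
\]
This vector is isotropic and exchangeable. Under $\PP$ the law of $v$ is log-concave on $\mathcal H$, as a linear image of a log-concave law. Hence $V(x)+\beta\sigma^2|x|^2/(2\sqrt n)$ is convex, and Hypothesis \ref{H1} holds for $n$ large. Hypothesis \ref{H2} holds for every $p$, because
\[
|X|^2-n=(Q-\widetilde\E Q)/\sigma^2+\xi^2-1.
\]

By Lemma \ref{condense}, the largest coordinate of $X$ exceeds $\sqrt n/3$ with probability $1-o(1)$, and its position is uniform. Let $K_i$ be the number of columns for which this happens at position $i$. Then $Z_{ii}\ge K_i/9$. Any two of the $K_i$ converge jointly to independent Poisson variables of mean $c$. So for every fixed $\ell$, the proportion of indices with $Z_{ii}\ge\ell+1$ is at least some $c_\ell>0$, with probability tending to one.

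In particular $\lambda_{\max}(Z)\to\infty$ in probability. By convexity, we also have with probability tending to one
\[
\int(t-\ell)_+\,dF_n(t)\ge\frac1n\sum_i(Z_{ii}-\ell)_+\ge c_\ell.
\]
On the other hand, $\int t\,dF_n\to c=\int t\,d\pi_c$ in probability. If a subsequence of $F_n$ tended to $\pi_c$, then for $\ell>\lambda_+$ the left side, which equals $\int t\,dF_n-\int\min(t,\ell)\,dF_n$, would tend to $0$. This proves Theorem \ref{examples}(i).

\subsection{Rare long columns for $L>0$}

Choose $K\ge7/L$ with $K^2/13>\lambda_++1$. Put $T=K\sqrt n$ and $\theta=1/T-2T^{-2}\log T$. Let $\zeta$ have density proportional to $\exp(-|t|+\theta t^2)$ on $[-T,T]$.

For $|t|\le T/2$, the exponent is at most $-|t|/2$, and it tends to $-|t|$ for fixed $t$. For $|t|=T-r$ with $0\le r\le T/2$, it equals $-2\log T-r(2\theta T-1-\theta r)$. The last bracket is at least $1/3$ for $n$ large, and tends to $1$ for fixed $r$. Dominated convergence gives
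\[
\sigma^2:=\E\zeta^2\to3,\qquad\E\zeta^4\sim T^2,\qquad\PP(|\zeta|\ge T/2)\sim T^{-2}.
\]

Let $G$ be an independent standard Gaussian vector of $\mathcal H$, and set $X=G+(\zeta/\sigma)\mathbf e$. It is isotropic and exchangeable. It satisfies Hypothesis \ref{H1}, since $2\theta\sigma^2\le7/T\le L/\sqrt n$ for $n$ large. Expanding the moments, we find
\[
\E X_i^4\to3,\qquad n^{-1}\Var|X|^2\to2+K^2/9.
\]
With probability tending to $1-e^{-c/K^2}$, one of the $m$ columns has $|\zeta|\ge T/2$. In that case $\lambda_{\max}(Z)\ge T^2/(4\sigma^2n)\ge K^2/13>\lambda_++1$. This proves Theorem \ref{examples}(ii).

\section{Appendix}

\subsection{Linear algebra}

Fix $x\in\R^n$. For a symmetric matrix $B$, let $\sigma_B(I)=x^*1_I(B)x$ be its spectral measure at $x$.

\begin{lemma}\label{linalg}
(a) Suppose that $B-\widetilde B=\pm xx^*$. Let $I\subsetneq\widetilde I$ be open half-lines, and let $\ell$ be the endpoint of $I$. If
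\[
q:=\int_{\widetilde I^c}\frac{d\sigma_{\widetilde B}(t)}{|\ell-t|}<1,
\]
then $\sigma_B(I)\le(1-q)^{-2}\sigma_{\widetilde B}(\widetilde I)$.

(b) For every $\ell$, $\sigma_{B+xx^*}((-\infty,\ell))\le\sigma_B((-\infty,\ell))$.
\end{lemma}

\begin{proof}
(a) Let $\Pi=1_{\widetilde I}(\widetilde B)$, and let $Bv=\lambda v$ with $\lambda\in I$. Then $(\lambda-\widetilde B)v=\pm\langle x,v\rangle x$. Inverting $\lambda-\widetilde B$ on the kernel of $\Pi$, we get
\[
\langle x-\Pi x,v\rangle=\pm\langle x,v\rangle\int_{\widetilde I^c}\frac{d\sigma_{\widetilde B}(t)}{\lambda-t}.
\]
Hence $(1-q)|\langle x,v\rangle|\le|\langle\Pi x,v\rangle|$. Square, sum over orthonormal eigenvectors with $\lambda\in I$, and apply Bessel's inequality.

(b) The function $r\mapsto\Tr(\ell-B-rxx^*)_+$ is convex, with right derivative $-\sigma_{B+rxx^*}((-\infty,\ell))$.
\end{proof}

\subsection{From quadratic forms to the support}

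The tail condition of \cite{CT} involves projections of every rank, whereas Theorem \ref{quad} only controls deviations larger than $n^{1-\alpha}$. This is enough, by the following lemma. As in the work of Bai and Silverstein \cite{BS}, the proof rests on an estimate that improves itself outside the support.

\begin{lemma}\label{nooutlier}
Let $X$ be isotropic with $\Var|X|^2=O(n)$. Suppose that there are $\alpha\in(0,1/3]$ and sets $S\subset\{|x|^2\le2n\}$ such that $\PP(X\notin S)=o(1/n)$ and, for $n$ large and all symmetric $M$ with $\|M\|\le1$,
\[
\PP\big(X\in S,\ |X^*MX-\Tr M|>n^{1-\alpha}\big)\le\exp(-n^\alpha).
\]
Then the support converges in probability. It converges almost surely if $n\PP(X\notin S)$ is summable.
\end{lemma}

\begin{proof}
By \cite{Y}, $F_n\to\pi_c$ almost surely, so we only have to exclude outliers. We replace the law of $X$ by its conditional law given $X\in S$. Under a suitable coupling, this changes the sample with probability at most $m\PP(X\notin S)$. It suffices to show that, for the new law, an outlier at any fixed distance from the support has probability $O(n^{-3})$.

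\emph{Preliminaries.} For the original law, $\E[|X|^2;X\notin S]\to0$ by Cauchy--Schwarz. So the new columns $x_k=X^{(k)}/\sqrt n$ satisfy $\|n\E x_kx_k^*-I\|\to0$. Let $Z_k=\sum_{i\le k}x_ix_i^*$, and let $N_k(I)$ count its eigenvalues in $I$. Set $J=\lceil\log^2n\rceil$. All estimates below are uniform in $k$ with $|k-m|\le J$. An event is called negligible if its probability decays faster than every power of $n$.

Let $\sigma'$ and $\sigma$ be the spectral measures at $x_k$ of $Z_{k-1}$ and $Z_k$. Their masses are at most $2$. By independence, and by the symmetry between the columns,
\begin{equation}\label{means}
\E\sigma'(I)=(1+o(1))\frac{\E N_{k-1}(I)}n,\qquad\E\sigma(I)=\frac1k\,\E\Tr\big(Z_k1_I(Z_k)\big).
\end{equation}
If $I$ is a half-line, replacing one column changes $N_{k-1}(I)$ by at most $1$. The bounded differences inequality and our assumption show that, outside a negligible event,
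\begin{equation}\label{sigmaconc}
\big|\sigma'(I)-\E N_{k-1}(I)/n\big|\le2n^{-\alpha}.
\end{equation}
In particular, outside negligible events, $\sigma'$ is arbitrarily close to $\pi_c$ in the weak topology.

Let $g(z)=\int(z-t)^{-1}d\pi_c(t)$ and $f=1/(1-g)$, so that $z=1/g+cf$. By the Sherman--Morrison formula, the Stieltjes transforms of $\sigma$ and $\sigma'$ are related by $g_\sigma=g_{\sigma'}/(1-g_{\sigma'})$. Since $gf=(zg-1)/c$, the measure $\sigma$ is likewise close to $c^{-1}t\,d\pi_c(t)$.

Differentiating $z=1/g+cf$ and using $g'<0$ shows that $cf^2g^2<1$ at positive points outside the support. Also $z-cf^2=(1-cf^2g^2)/g$. Therefore
\begin{equation}\label{contract}
0<g<1\ \text{ and }\ cf^2<z\ \text{ for }z>\lambda_+,\qquad\quad g<0\ \text{ and }\ cf^2>z\ \text{ for }0<z<\lambda_-.
\end{equation}

\emph{The recursion.} Fix $\eta>0$, and either $\ell_0>\lambda_+$ (upper case) or $0<\ell_0<\lambda_-$ (lower case). The lower case is not needed if $c=1$. From now on $f$ and $g$ are evaluated at $\ell_0$. Move away from the support by steps $|\ell_{j+1}-\ell_j|=\eta/(j+1)^2$. Let $I_j$ be the open half-line with endpoint $\ell_j$ that avoids the support. For $0\le j\le J$ put
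\[
k_j=\begin{cases}m-J+j&\text{in the upper case,}\\ m+J-j&\text{in the lower case,}\end{cases}\qquad\quad p_j=\frac{\E N_{k_j}(I_j)}n.
\]
Then $p_0\to0$. By \eqref{contract}, we can choose $\varrho<1$ larger than $cf^2/\ell_0$ in the upper case, and larger than $\ell_0/(cf^2)$ in the lower case. We claim that, for $n$ large,
\begin{equation}\label{rec}
p_{j+1}\le\varrho p_j+n^{-4},\qquad0\le j<J.
\end{equation}

Assume this for all indices less than $j$. Let $k=\max(k_j,k_{j+1})$ and $x=x_k$. We apply Lemma \ref{linalg}(a) with $B=Z_{k_{j+1}}$, $\widetilde B=Z_{k_j}$, $I=I_{j+1}$ and $\widetilde I=I_j$. Thus $\sigma_{\widetilde B}=\sigma'$ in the upper case, and $\sigma_{\widetilde B}=\sigma$ in the lower case. Split the integral defining $q$ over $I_0^c$ and the sets $I_i\setminus I_{i+1}$. Using Lemma \ref{linalg}(b) in the lower case, we get
\[
q\le\int_{I_0^c}\frac{d\sigma_{\widetilde B}(t)}{|\ell_1-t|}+\frac1\eta\sum_{i<j}(i+2)^2\sigma'(I_i).
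\]
By \eqref{sigmaconc} and interlacing, $\sigma'(I_i)\le p_i+J/n+2n^{-\alpha}$ outside a negligible event. The induction hypothesis then bounds the sum by $Cp_0+CJ^3n^{-\alpha}=o(1)$, uniformly in $j$. The integral is close to its value for the limiting measure, and that value strictly increases when $\ell_1$ is replaced by $\ell_0$. So, outside a negligible event,
\[
q\le\int\frac{d\pi_c(t)}{\ell_0-t}=1-\frac1f\quad\text{(upper case)},\qquad q\le\int\frac{t\,d\pi_c(t)}{c(t-\ell_0)}=1-f\quad\text{(lower case)}.
\]
Take expectations in Lemma \ref{linalg}(a) and use \eqref{means}. In the upper and the lower case respectively, this gives
\[
\frac{\ell_0n}k\,p_{j+1}\le(1+o(1))f^2p_j+n^{-5},\qquad\quad(1-o(1))\,p_{j+1}\le\frac{\ell_0n}{kf^2}\,p_j+n^{-5}.
\]
Since $k/n\to c$, we have proved \eqref{rec}.

Finally, $k_J=m$ and $|\ell_J-\ell_0|\le2\eta$. By \eqref{rec}, the probability that $Z_m$ has an eigenvalue in $I_J$ is at most $np_J\le n\varrho^J+Cn^{-3}=O(n^{-3})$. As $\eta$ is arbitrary and $\ell_0$ is arbitrarily close to the support, the lemma follows.
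\end{proof}

\end{document}
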